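# INVERSE THEOREMS OF NONLINEAR $N$-TERM APPROXIMATION BY REFINABLE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\varphi$ be a bounded compactly supported refinable function with a finite mask and an arbitrary expanding integer dilation. If $\varphi$ has no cycles, a condition weaker than stability, then the Bernstein inequality for its dilated translates holds for all admissible exponents. This describes the $N$-term approximation spaces in $L_q$, $q<\infty$, for all rates. Conversely, if $\varphi$ is primitive or is a tensor product, either conclusion implies that it has no cycles. For a box spline whose directions are primitive lattice vectors, the criterion is that all nonzero maximal minors of the direction matrix be powers of two up to sign.

*2020 Mathematics Subject Classification.* Primary 41A17, 41A63; Secondary 42C40.

*Key words and phrases.* Refinable function, Bernstein inequality, subdivision operator, cycle, box spline.

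## §1. INTRODUCTION

To describe the functions that a nonlinear method approximates at a given rate, one needs a direct (Jackson) and an inverse (Bernstein) estimate; see [D]. For a redundant library the second is the main difficulty. Large terms can cancel, and there is no evident reason why a short sum of small norm should have any expansion with small coefficients. For general frames such an estimate can be destroyed by an arbitrarily small perturbation [GN].

We study this problem for the library of functions $\varphi_{jk}(x):=\varphi(A^jx-k)$, $j\in\mathbb Z$, $k\in\mathbb Z^n$, where $\varphi$ is refinable with respect to the matrix $A$. Let $\mathcal L_\varphi(N)$ be the set of their $N$-term linear combinations. For $0<p<q\le\infty$ we always put
$$\frac sn=\frac1p-\frac1q,$$
and we require $p\le1$ if $q=\infty$. The space $B^s_p(\varphi)$ consists of the sums of series in the $\varphi_{jk}$ whose $L_q$-normalized coefficients lie in $\ell_p$. Yu. Brudnyĭ [B] proved that, for stable and colorable $\varphi$, its elements are approximated in $L_q$ at the rate $N^{-s/n}$. The matching inverse estimate is
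$$\|g\|_{B^s_p(\varphi)}\le CN^{s/n}\|g\|_q,\qquad g\in\mathcal L_\varphi(N).\tag{1.1}$$
It was announced in [B, Remark 3.5], but we know of no published proof.

We show that (1.1) is governed by certain periodic orbits of the transposed dilation, which we call *cycles*. A stable function has none. If there are no cycles, every element of $\mathcal L_\varphi(N)$ can be rewritten with $O(N)$ terms and with coefficients controlled by its norm. This yields (1.1) for all exponents and, for $q<\infty$, a description of all approximation spaces. No smoothness, positivity, linear independence, Strang–Fix condition or colorability is needed.

The absence of cycles is necessary for this rewriting property to hold for all $q$. It is also necessary for the validity of (1.1) for all exponents, provided $\varphi$ is a tensor product or is *primitive*, i.e., is not a nontrivial finite combination of translates of another compactly supported function. Thus (1.1) holds for the unstable Zwart–Powell box spline, but fails in $L_2$ for the indicator of the parallelogram spanned by $(2,1)$ and $(1,2)$.

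The first inverse theorems for these libraries are due to DeVore, Jawerth and Popov [DJP] and, for $q=\infty$, to DeVore, Petrushev and Yu [DPY]. They concern $A=2I$ and locally linearly independent translates. Further results were obtained by Jia [J1], Borup, Gribonval and Nielsen [BGN], and Ehler [E], who allows isotropic dilations; see also [DP] for the uniform norm. The Bernstein inequalities of [J1, BGN, E] are stated in classical Besov spaces and, in several variables, keep a local independence hypothesis. Cycles entered wavelet theory through Cohen's orthogonality criterion [C]. Their relation to linear independence on the line was found by Jia and Wang [JW], and the corresponding invariant sets in several variables were studied by Cerveau, Conze and Raugi [CCR].

Notation is fixed in §2 and the results are stated in §3. In §4 we analyze the linear relations among the translates of $\varphi$. The rewriting algorithm is given in §5, and the necessity results are proved in §§6 and 7. Two examples are discussed in §8.

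## §2. PRELIMINARIES

**A. Refinable functions.** Throughout, $A$ is an integer $(n\times n)$-matrix whose eigenvalues have least modulus $\lambda>1$. We put $a:=|\det A|$ and denote the transpose by $A_*$. We use a norm on $\mathbb R^n$ with $|A^{-1}x|\le\rho|x|$, where $\rho<1$ can be taken arbitrarily close to $1/\lambda$. Balls are centered at the origin.

The function $\varphi\in L_\infty(\mathbb R^n)$ is nonzero, compactly supported, and satisfies
$$\varphi(x)=\sum_k m(k)\varphi(Ax-k)$$
with a finitely supported mask $m$. Scalars are complex; for real $\varphi$ one may pass to real parts. We write $\hat\varphi(\xi)=\int\varphi(x)e^{-2\pi ix\cdot\xi}dx$ and $\hat m(\xi)=\sum m(k)e^{-2\pi ik\cdot\xi}$. Constants $C$ may depend on $\varphi$ and on the exponents.

For an arbitrary sequence $c$ on $\mathbb Z^n$, put
$$T_jc:=\sum_kc(k)\varphi_{jk},\qquad T:=T_0,\qquad (Sc)(l):=\sum_km(l-Ak)c(k).$$
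Then $T_j=T_{j+1}S$. The space of relations $K:=\ker T$ is invariant under shifts and under the subdivision operator $S$. It contains no nonzero finitely supported sequence, because $\hat\varphi\ne0$ a.e. We write $\nabla_vc:=c(\cdot+v)-c$, so that $S\nabla_v=\nabla_{Av}S$.

Fix a complete residue system $\mathcal D$ modulo $A\mathbb Z^n$, and put $\mathcal D_0:=\{0\}$, $\mathcal D_{j+1}:=A\mathcal D_j+\mathcal D$. Then $\mathcal D_j$ is a complete residue system modulo $A^j\mathbb Z^n$, and the sets $A^{-j}\mathcal D_j$ are uniformly bounded.

Let $\Omega$ be the set of lattice points in a large ball, and let $c[k]:=c(k+\cdot)|_\Omega$. Since $\rho<1$, the vector $(Sc)[Ak+d]$, $d\in\mathcal D$, depends only on $c[k]$. By iteration,
$$(S^jc)[A^jk+d]=S_{j,d}\,c[k],\qquad d\in\mathcal D_j.\tag{2.1}$$
The entries of the matrices $S_{j,d}$ are values of the iterated mask $m_j:=S^j\mathbf 1_{\{0\}}$. Put
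$$\beta:=\limsup_{j\to\infty}\|m_j\|_\infty^{1/j}<\infty .$$
From $\varphi=T_jm_j$ we get $\beta\ge1$. If $\varphi\ge0$ and $m\ge0$, the same identity gives $m_j\le1$, so that $\beta=1$.

**B. Arrays and spaces.** Fix $q$. An *array* is a family $\mathbf c=(c_j)_{j\in\mathbb Z}$ of sequences. It is *finite* if it has finitely many nonzero entries. Let $\mathbf c^*_1\ge\mathbf c^*_2\ge\cdots$ be the rearrangement of the numbers $a^{-j/q}|c_j(k)|$, and put
$$|\mathbf c|_p:=\Big(\sum_ja^{-jp/q}\|c_j\|_p^p\Big)^{1/p},\qquad \mathcal T\mathbf c:=\sum_jT_jc_j .$$
For real $M>0$, the array $G_M\mathbf c$ retains the $\lfloor M\rfloor$ entries that are largest in this normalization. Likewise $\mathcal L_\varphi(M):=\mathcal L_\varphi(\lfloor M\rfloor)$, with $\mathcal L_\varphi(0)=\{0\}$.

We recall the standard direct estimate for $q<\infty$ (cf. [T]). Let $U\supset\operatorname{supp}\varphi$ be a ball and $Q_{jk}:=A^{-j}(k+U)$. The *cells* $Q_{jk}$ of each level have bounded overlap. Hence, for sums over any finite set of indices,
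$$\sum a^{j/q}\mathbf 1_{Q_{jk}}\le C\Big(\sum a^j\mathbf 1_{Q_{jk}}\Big)^{1/q}.$$
So $N$ terms with normalized coefficients at most $1$ have a sum of norm at most $CN^{1/q}$. Splitting into dyadic blocks, we get, with $\nu=\min(1,q)$,
$$\|\mathcal T(\mathbf c-G_M\mathbf c)\|_q^\nu\le C\sum_{i\ge0,\ 2^{i+1}>M}(2^{i/q}\mathbf c^*_{2^i})^\nu.\tag{2.2}$$
If $|\mathbf c|_p<\infty$, the same argument shows that $\mathcal T\mathbf c$ converges in $L_q$ and absolutely a.e. Hardy's inequality gives, for every $N>0$,
$$\sum_{i\in\mathbb Z}\Big((2^iN)^{s/n}\|\mathcal T(\mathbf c-G_{2^iN}\mathbf c)\|_q\Big)^p\le C|\mathbf c|_p^p.\tag{2.3}$$
For $q=\infty$ and $p\le1$ the series converges uniformly.

Define $\|f\|_{B^s_p(\varphi)}:=\inf\{|\mathbf c|_p:\mathcal T\mathbf c=f\}$. The *finite form* of (1.1) is the stronger inequality in which only finite arrays are admitted in this infimum. In [B] the series is required to converge in $L_p$, which gives an inequality intermediate between the two.

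Let $\mathcal E_N(f)$ be the distance in $L_q$ from $f$ to $\mathcal L_\varphi(N)$. For $0<\theta\le\infty$, the approximation space $\mathcal N^{s\theta}_q(\varphi)$ has the quasinorm
$$\|f\|_q+\big\|\big(2^{is/n}\mathcal E_{2^i}(f)\big)_{i\ge0}\big\|_{\ell_\theta}.$$
By (2.3), $B^s_p(\varphi)\subset\mathcal N^{sp}_q(\varphi)$ for $q<\infty$.

**C. Cycles and primitivity.**

**Definition 2.1.** The function $\varphi$ *has a cycle* if there is $\xi\in\mathbb R^n$ such that

(a) $A_*^\ell\xi-\xi\in\mathbb Z^n$ for some $\ell\ge1$;

(b) $\hat\varphi(\xi+k)=0$ for all $k\in\mathbb Z^n$;

(c) $\hat m(A_*^i\xi)\ne0$ for all $i\ge0$.

Stability means that no real $\xi$ satisfies (b); see [B, Remark 2.15]. So stable functions have no cycles.

For $z\in(\mathbb C^*)^n$ put $e_z(k):=z^k$, and let $Z:=\{z:e_z\in K\}$. By the Poisson formula, $z=e^{2\pi i\xi}$ (coordinatewise, $\xi\in\mathbb C^n$) belongs to $Z$ if and only if (b) holds.

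**Definition 2.2.** The function $\varphi$ is *primitive* if the algebraic set $Z$ contains no hypersurface.

This means that the Laurent polynomials $\sum_k\varphi(x-k)z^k$, for almost all $x\in[0,1)^n$, have no common factor other than a monomial. Equivalently, $\varphi$ is not a finite combination, with two or more terms, of integer translates of a compactly supported function.

We call $\varphi$ a *tensor product* if $\varphi(x,y)=\varphi'(x)\varphi''(y)$ and $A=A'\oplus A''$, where both factors are as in Subsection A and depend on at least one variable.

## §3. FORMULATION OF THE MAIN RESULTS

**Theorem 3.1.** *Suppose $\varphi$ has no cycles. Then every $g\in\mathcal L_\varphi(N)$ can be written as $g=\mathcal T\mathbf d$, where $\mathbf d$ has at most $CN$ nonzero entries and, for every $0<q\le\infty$,*
$$\mathbf d^*_i\le Ci^{-1/q}\|g\|_q,\qquad i\ge1.\tag{3.1}$$
*In particular, (1.1) holds, in the finite form, for all admissible $p$ and $q$.*

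**Corollary 3.2.** *Suppose $\varphi$ has no cycles, $0<p<q<\infty$ and $0<\theta\le\infty$. Then $f\in\mathcal N_q^{s\theta}(\varphi)$ if and only if $f=\mathcal T\mathbf c$ with $(2^{i/p}\mathbf c^*_{2^i})_{i\geq 0}\in\ell_\theta$. In particular,*
$$\mathcal N^{sp}_q(\varphi)=B^s_p(\varphi).\tag{3.2}$$
*The "only if" part also holds for $q=\infty$, $p<1$.*

The next two theorems go in the opposite direction.

**Theorem 3.3.** *Suppose $\varphi$ has a cycle, $q<\infty$ and $\beta^q<\lambda$.*

(a) *The finite form of (1.1) fails for some $p<q$.*

(b) *If $\varphi$ is primitive, then (1.1) itself fails for some $p<q$.*

The condition $\beta^q<\lambda$ holds for all small $q$, and for all finite $q$ if $\beta=1$.

**Theorem 3.4.** *If $\varphi$ is a tensor product and has a cycle, then for every $0<q\le\infty$ inequality (1.1) fails for all sufficiently small $p$.*

**Corollary 3.5.** *For every $\varphi$, the following are equivalent:*

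(a) *$\varphi$ has no cycles;*

(b) *the conclusion of Theorem 3.1 holds;*

(c) *the finite form of (1.1) holds for all $0<p<q<\infty$.*

*If $\varphi$ is primitive or is a tensor product, they are also equivalent to each of the following:*

(d) *(1.1) holds for all $0<p<q<\infty$;*

(e) *(3.2) holds for all $0<p<q<\infty$.*

**Corollary 3.6.** *Let $A=2I$, and let $\varphi$ be the box spline whose directions form an integer matrix $\Xi$ of rank $n$. Assume that the entries of each column of $\Xi$ are relatively prime, and fix $q<\infty$. Then (3.2) holds for all $p<q$ if and only if every nonzero $(n\times n)$-minor of $\Xi$ has the form $\pm2^i$, $i\ge0$. The same is true of (1.1).*

For comparison, a box spline is stable only when all these minors are $\pm1$; see [BHR].

## §4. AUXILIARY RESULTS

**A. Invariant algebraic sets.** Define the finite endomorphism $\pi$ of $(\mathbb C^*)^n$ by $\pi(z)^k=z^{Ak}$. In the variable $\xi$ it acts as $A_*$. The following fact is known in greater generality [PR]; we include a proof.

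**Lemma 4.1.** *Let $X\subset(\mathbb C^*)^n$ be algebraic, with $X\subset\pi(X)$. Then $\pi$ permutes the irreducible components of $X$. A component of period $\ell$ has the form $z_0H$, where $H$ is a subtorus and $z_0$ is a point of finite order fixed by $\pi^\ell$.*

*Proof.* The map $\pi$ takes irreducible closed sets to irreducible closed sets of the same dimension. Suppose it permutes the components of dimension greater than $e$. A component of dimension $e$ lies in the image of some component, and by maximality the latter also has dimension $e$. Hence the finitely many components of dimension $e$ are permuted too. Descending induction proves the first claim.

Replacing $A$ by a power, assume that $X$ is irreducible and $\pi(X)=X$. Put $H:=\{h:hX=X\}$, so that $\pi(H)\subset H$. Then $\pi$ induces a finite endomorphism $\bar\pi$ of the torus $(\mathbb C^*)^n/H$, whose character lattice $\Gamma\subset\mathbb Z^n$ is $A$-invariant.

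The variety $\bar X:=X/H$ has trivial stabilizer. So $\bar X\cap\omega\bar X\neq\bar X$ for each $\omega\in\ker\bar\pi\setminus\{1\}$, and $\bar\pi$ is generically injective on $\bar X$. Being finite and birational, $\bar\pi|_{\bar X}$ lifts to an automorphism of the normalization of $\bar X$.

The invertible regular functions on an irreducible variety, taken modulo constants, form a free abelian group of finite rank [R]. Our automorphism acts on this group with determinant $\pm1$. Therefore its determinant on the invariant rational subspace spanned by the image of $\Gamma$ is also $\pm1$. But its eigenvalues on that subspace are eigenvalues of $A$, so the subspace is zero. Thus all characters are constant on $\bar X$, and $X$ is a coset of $H$. In particular, $H$ is a subtorus.

Finally, the homomorphism $z\mapsto\pi(z)z^{-1}$ has finite kernel, so it maps $H$ onto $H$. Since it also maps the coset $X$ into $H$, that coset contains a point $z_0$ of the kernel. □

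We shall twice use a standard consequence of the Weierstrass preparation theorem. If $f\not\equiv0$ is entire and $E\subset\mathbb R^e$ is bounded, then for some $\gamma>0$
$$|\{x\in E:|f(x)|\le t\}|\le Ct^\gamma,\qquad t>0.\tag{4.1}$$

**B. The space of relations.** Identify a finitely supported functional $c\mapsto\sum u_kc(k)$ with the element $\sum u_kz^k$ of the ring $\mathcal P$ of Laurent polynomials. The space of all sequences is the algebraic dual of $\mathcal P$. Hence a functional that vanishes on the annihilator $F^\perp$ of a subspace $F\subset\mathcal P$ belongs to $F$. The ring acts on sequences by $z^vc:=c(\cdot+v)$.

The functionals $c\mapsto\int h\,Tc$, with $h$ bounded and compactly supported, form an ideal $I$. We have $I^\perp=K$, and the zero set of $I$ is $Z$. So every finitely supported functional $u$ vanishing on $K$ is of this form. Since the functions $Tc|_U$ form a finite-dimensional space, for a large ball $U$ we obtain
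$$|u(c(k+\cdot))|\le C\|Tc\|_{L_t(k+U)},\qquad k\in\mathbb Z^n,\quad 0<t\le\infty.\tag{4.2}$$

**Proposition 4.2.** *There is an integer $r\ge0$ with the following properties.*

(a) *If $\varphi$ has no cycles, then $S^rK=\{0\}$.*

(b) *There are nonzero $v_1,\dots,v_M\in\mathbb Z^n$, $M\geq0$, with $\nabla_{v_1}\cdots\nabla_{v_M}S^rK=\{0\}$.*

(c) *If $\varphi$ is primitive, there is a second such family $w_1,\dots,w_M$, with no $w_l$ parallel to any $v_i$.*

*Proof.* The functionals $c\mapsto(S^jc)(l)$, $l\in\mathbb Z^n$, span an ideal $J_j$, and $J_{j+1}\subset J_j$. By (2.1), $J_j$ is generated by its elements supported in $\Omega$. These form a decreasing chain of finite-dimensional spaces. Hence there is $r$ such that $J_j=J_r=:J$ for all $j\ge r$.

Put $K_0:=\ker S^r=J^\perp$. Then $K_0\subset K$, and $S$ maps $K\setminus K_0$ into itself. Consider the ideal
$$\mathfrak a:=\{u\in\mathcal P:uK\subset K_0\}=\{u:uJ\subset I\}\supset I,$$
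and let $Y\subset Z$ be its zero set.

*Step 1: $z\in Y$ if and only if $K\setminus K_0$ contains a sequence $Pe_z$ with a polynomial $P$.*

Suppose $u\in\mathfrak a$ and $u(z)\ne0$. For $c=Pe_z\in K$, the element $u$ acts invertibly on the finite-dimensional space $\mathcal Pc$. Hence $c\in uK\subset K_0$.

Conversely, suppose that all $Pe_z\in K$ lie in $K_0$. Let $\mathfrak m$ be the maximal ideal of $z$. Then $(I+\mathfrak m^i)^\perp\subset J^\perp$, i.e., $J\subset I+\mathfrak m^i$, for every $i$. Krull's intersection theorem in $\mathcal P/I$ gives $u\in1+\mathfrak m$ with $uJ\subset I$. Thus $z\notin Y$.

*Step 2: backward orbits.* Put $\mu(z):=\sum m(k)z^{-k}$; this is $\hat m$ in the variable $z$. Summing over a fiber of $\pi$, we get
$$S(Pe_w)(l)=a^{-1}\sum_{\pi(z)=w}z^l\sum_km(k)z^{-k}P(A^{-1}(l-k)).\tag{4.3}$$
The polynomial multiplying $z^l$ has degree at most $\deg P$, and smaller degree if $\mu(z)=0$. Each summand of the outer sum is obtained from $S(Pe_w)$ by applying an element of $\mathcal P$. So if $Pe_w\in K\setminus K_0$, all the summands lie in $K$ and at least one is outside $K_0$.

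Repeating this, we see that each $z_1\in Y$ starts a sequence $z_i\in Y$ with $\pi(z_{i+1})=z_i$. The degree can drop only finitely often, so $\mu(z_i)\ne0$ for large $i$. In particular, $Y\subset\pi(Y)$.

*Step 3: proof of (b) and (c).* By Lemma 4.1, each component $X$ of $Y$ is a translate of a subtorus by a point of finite order. Hence the lattice $\{v:z^v=1\text{ on }X\}$ has rank $\operatorname{codim}X$. This rank is at least $1$, because $I\ne0$, and at least $2$ if $\varphi$ is primitive.

Choose a nonzero $v$ in each of these lattices. By the Nullstellensatz, a power of $\prod(z^v-1)$ lies in $\mathfrak a$. Since $S^r\nabla_v=\nabla_{A^rv}S^r$, this gives (b). In the primitive case a second choice can avoid all the directions of the first, which gives (c).

*Step 4: proof of (a).* If $K\ne K_0$, then $Y\neq\varnothing$. Take a sequence $z_i$ from Step 2. The Zariski closures of its tails stabilize at a set $X\subset Y$ with $\pi(X)=X$. The function $\mu$ does not vanish identically on any component of $X$. Let $z_0H$ be a component, of period $\ell$. By irreducibility,
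$$f(h):=\prod_{0\le i<\ell}\mu(\pi^i(z_0h))$$
is not identically zero on $H$. So $f$ is a nonzero trigonometric polynomial on the maximal compact subgroup $\mathbb R^e/\mathbb Z^e$ of $H$. On this subgroup $\pi^\ell$ acts by an expanding integer matrix $E$. A periodic orbit of $E$ avoiding the zeros of $f$ will give a cycle of $\varphi$. For $e=0$ there is nothing to prove.

For $e>0$, consider the finite group $(E^L-1)^{-1}\mathbb Z^e/\mathbb Z^e$ of fixed points of $E^L$. It has a fundamental cell whose diameter is exponentially small in $L$. By (4.1), the proportion of its points at which $f$ vanishes is exponentially small, and so is less than $1/L$ for large $L$. The orbits of $E$ in this group have length at most $L$. Hence one of them contains no zero of $f$. □

**C. A Sobolev type inequality.**

**Lemma 4.3.** *If $\varphi$ is primitive, there is $L\ge1$ such that, for $0<t\le1/L$ and every sequence $c$ tending to zero at infinity,*
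$$\|S^rc\|_{Lt}\le C\|Tc\|_t.$$

*Proof.* We use Gagliardo's argument. Let $b$ tend to zero at infinity, let $v,w$ be nonparallel, and let $t\le1$. Then $|b(k)|^t\le\sum_{i\in\mathbb Z}|\nabla_vb(k+iv)|^t$, and similarly for $w$. Multiplying these bounds and summing, first over each coset of $\mathbb Zv+\mathbb Zw$, we get
$$\|b\|_{2t}^2\le\|\nabla_vb\|_t\|\nabla_wb\|_t.\tag{4.4}$$

Put $b_{il}:=\nabla_{v_1}\cdots\nabla_{v_i}\nabla_{w_1}\cdots\nabla_{w_l}S^rc$. If $i=M$ or $l=M$, then $\|b_{il}\|_t\le C\|Tc\|_t$. This follows from Proposition 4.2 and (4.2), applied to the functionals $c\mapsto b_{il}(d)$, $d\in\mathcal D_r$.

For $i,l<M$ we have $\nabla_{v_{i+1}}b_{il}=b_{i+1,l}$ and $\nabla_{w_{l+1}}b_{il}=b_{i,l+1}$. By (4.4) and descending induction on $i+l$, the quasinorm of $b_{il}$ with exponent $2^{2M-i-l}t$ is at most $C\|Tc\|_t$. Take $L=4^M$. □

## §5. THE REWRITING ALGORITHM

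**A. Proof of Theorem 3.1.** By Proposition 4.2(a) and (4.2), the ball $U$ defining the cells can be chosen so that
$$|(S^rc)(A^rk+d)|\le C\|T_jc\|_{L_\infty(Q_{jk})},\qquad d\in\mathcal D_r.\tag{5.1}$$

There is $\varepsilon>0$ such that every $f=T_jc$ satisfies
$$\big|\{x\in Q_{jk}:|f(x)|\ge\varepsilon\|f\|_{L_\infty(Q_{jk})}\}\big|\ge2\varepsilon|Q_{jk}|.\tag{5.2}$$
Indeed, we may take $j=0$, $k=0$. If (5.2) failed, some sequence of unit vectors in a finite-dimensional subspace of $L_\infty(U)$ would tend to zero in measure, which is impossible.

Let $g=\mathcal T\mathbf c$, where $\mathbf c$ has at most $N$ nonzero entries. Put
$$c^{(j)}:=\sum_{i\le j}S^{j-i}c_i,\qquad g_j:=T_jc^{(j)}=\sum_{i\le j}T_ic_i.\tag{5.3}$$
Then $g=g_j$ outside $E_j:=\bigcup\{Q_{ik}:i>j,\ c_i(k)\ne0\}$. Call $Q_{jk}$ *crowded* if $|Q_{jk}\cap E_j|>\varepsilon|Q_{jk}|$. The total number of crowded cells is at most
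$$C\sum_ja^j|E_j|\le C\sum_{c_i(k)\ne0}\ \sum_{j<i}a^{j-i}\le CN.\tag{5.4}$$

Put $\alpha_{jk}:=\|g_j\|_{L_\infty(Q_{jk})}$ if $Q_{jk}$ is not crowded, and $\alpha_{jk}:=0$ otherwise. By (5.2), $|g|\ge\varepsilon\alpha_{jk}$ on a subset of $Q_{jk}$ of measure at least $\varepsilon|Q_{jk}|$. Hence $\alpha_{jk}\le C\|g\|_\infty$, and for $q<\infty$
$$\#\{(j,k):a^{-j/q}\alpha_{jk}>t\}\le C\sum_ja^j\big|\{|g|>\varepsilon ta^{j/q}\}\big|\le Ct^{-q}\|g\|_q^q.\tag{5.5}$$

Split $S^rc^{(j)}=b_j+b_j'$, where $b_j'$ retains the entries at the points $A^rk+d$, $d\in\mathcal D_r$, for which $Q_{jk}$ is crowded. The output of the algorithm is the array
$$d_{j+r}:=b_j-Sb_{j-1}=S^rc_j-b_j'+Sb_{j-1}'.$$

The second expression and (5.4) show that $\mathbf d$ has at most $CN$ nonzero entries. They also show, by telescoping, that $\mathcal T\mathbf d=g$.

The first expression and (5.1) bound each entry of $d_{j+r}$ by $C$ times the maximum of boundedly many numbers $\alpha_{jk}$, $\alpha_{j-1,k}$. Each of these numbers is used boundedly many times. So (5.5), or the uniform bound if $q=\infty$, gives (3.1). Summing the $p$th powers of (3.1) over $i\le CN$ gives (1.1). □

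**B. Proof of Corollary 3.2.** The "if" part follows from (2.2) and Hardy's inequality.

Conversely, write $f\in\mathcal N^{s\theta}_q(\varphi)$ as $\sum_{i\ge0}f_i$, where $f_i\in\mathcal L_\varphi(2^{i+1})$ and the numbers $x_i:=2^{is/n}\|f_i\|_q$ form an $\ell_\theta$-sequence. Let $\mathbf d^i$ be the array for $f_i$ given by Theorem 3.1. Fix $t\in(p,q)$, with $t=1$ if $q=\infty$, and put $\nu:=\min(1,t)$ and $\eta:=1/p-1/t$.

Then $|\mathbf d^i|_t\le C2^{-i\eta}x_i$. So $\mathbf c:=\sum\mathbf d^i$ converges in $|\cdot|_t$, and $\mathcal T\mathbf c=f$. The sum over $i\le l$ has at most $C_02^l$ nonzero entries, with an integer $C_0$. Therefore
$$2^{l/p}\mathbf c^*_{2C_02^l}\le C2^{l\eta}\Big|\sum_{i>l}\mathbf d^i\Big|_t\le C\Big(\sum_{i>l}(2^{-(i-l)\eta}x_i)^\nu\Big)^{1/\nu}.$$
Hardy's inequality completes the proof. □

## §6. PROOF OF THEOREM 3.3

We study the spaces of *null series*
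$$\mathcal K_p:=\{\mathbf c:|\mathbf c|_p<\infty,\ \mathcal T\mathbf c=0\},\qquad 0<p<q.$$
Bernstein inequalities force every null series to be a limit of much sparser ones. We shall show that a cycle produces a null series for which this is impossible. Fix $\rho$ with $\rho\beta^q<1$.

**A. Density.** Part (b) of the next lemma is in the spirit of Shneiberg's stability theorem for interpolation scales [S].

**Lemma 6.1.** (a) *If the finite form of (1.1) holds for $p$, then the finite arrays in $\mathcal K_p$ are dense in $\mathcal K_p$.*

(b) *If (1.1) holds for $p=u$, then $u$ has a neighborhood $\mathcal I$ such that $\mathcal K_t$ is dense in $\mathcal K_{t'}$ for all $t<t'$ in $\mathcal I$.*

*Proof.* (a) Let $\mathbf c\in\mathcal K_p$, $N=2^i$ and $g:=\mathcal TG_N\mathbf c$. By (2.3), $N^{s/n}\|g\|_q\to0$. Hence $g=\mathcal T\mathbf d$ with $\mathbf d$ finite and $|\mathbf d|_p\to0$. The null series $G_N\mathbf c-\mathbf d$ tend to $\mathbf c$.

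(b) Put $W_t(g,N):=N^{1/t-1/q}\|g\|_q$. By the argument in (a), it suffices to represent each $g\in\mathcal L_\varphi(N)$ by a single array whose quasinorm $|\cdot|_t$ is at most $CW_t(g,N)$ for all $t\in\mathcal I$.

Let $\nu:=\min(1,u/2)$, and fix $\epsilon>0$ with $2(2\epsilon)^\nu<1$. Write $g=\mathcal T\mathbf c$ with $|\mathbf c|_u\le CW_u(g,N)$. By (2.3), for any integer $i_0\ge1$ there are $N'\in[4^{-i_0}N,2^{-i_0}N]$ and $N''\in[2^{i_0}N,4^{i_0}N]$ such that
$$W_u(g-\mathcal TG_M\mathbf c,M)\le Ci_0^{-1/u}W_u(g,N)\qquad\text{for }M=N',N''.$$
We have $g=\mathcal T\mathbf d+g'+g''$, where
$$\mathbf d:=G_{N''}\mathbf c-G_{N'}\mathbf c,\qquad g':=\mathcal TG_{N'}\mathbf c\in\mathcal L_\varphi(N'),\qquad g'':=g-\mathcal TG_{N''}\mathbf c\in\mathcal L_\varphi(2N'').$$
For a large $i_0$, independent of $g$ and $N$, both $W_u(g',N')$ and $W_u(g'',2N'')$ are at most $\epsilon W_u(g,N)$.

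Choose $\mathcal I\subset(u/2,q)$ so that $(2\cdot4^{i_0})^{|1/t-1/u|}\le2$ on $\mathcal I$. For $t\in\mathcal I$ we then have
$$\max\{W_t(g',N'),\,W_t(g'',2N'')\}\le2\epsilon W_t(g,N),$$
$$|\mathbf d|_t\le(N'')^{1/t}(N')^{-1/u}|\mathbf c|_u\le CW_t(g,N).$$

Apply the same splitting to $g'$ and $g''$, and continue. After $l$ steps there are $2^l$ remainders, each with $W_t\le(2\epsilon)^lW_t(g,N)$. The same bound holds for their $L_q$-quasinorms, since a remainder with parameter less than $1$ is zero. By the choice of $\epsilon$, the sum of the remainders tends to zero, and the sum of all the arrays $\mathbf d$ converges to the required array. □

**B. The choice of the exponent.** The subspace $K_\Omega:=\{\kappa[0]:\kappa\in K\}$ of $\mathbb C^\Omega$ is invariant under the matrices $S_{j,d}$. Put
$$R_j(p):=\sup_{y\in K_\Omega,\ |y|\le1}\Big(\sum_{d\in\mathcal D_j}|S_{j,d}y|^p\Big)^{1/p},\qquad R(p):=\lim_{j\to\infty}R_j(p)^{1/j}.$$
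The limit exists by submultiplicativity; it is a $p$-norm joint spectral radius in the sense of [J2]. By (2.1), for $\kappa\in K$ and $\tau>0$,
$$\sum_{|A^{-j}l|\le\tau}|(S^j\kappa)(l)|^p\le C(\kappa,\tau)R_j(p)^p.\tag{6.1}$$

**Lemma 6.2.** *There is $p<q$ such that*
$$a^{1/q}<R(p)<(a/\rho)^{1/q}.\tag{6.2}$$

*Proof.* For $t<p$, Hölder's inequality gives $R(p)\le R(t)\le a^{1/t-1/p}R(p)$. So $R$ is continuous. Also, $R(q)\le\beta a^{1/q}<(a/\rho)^{1/q}$. It remains to show that $R(p)\to\infty$ as $p\to0$.

Let $z\in Z$ correspond to the point $\xi$ of Definition 2.1, and put $b:=S^je_z$ with $j\ge r$. By (4.3), $b$ is a combination of distinct characters. The character belonging to the periodic orbit of $z$ has a coefficient of modulus at least $\delta^j$, where $\delta:=a^{-1}\min_i|\hat m(A_*^i\xi)|>0$. Since $|b|$ is $A^j\mathbb Z^n$-periodic, $|b(l)|\ge\delta^j$ for some $l\in\mathcal D_j$.

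By Proposition 4.2(b), $\nabla_{iv_1}\cdots\nabla_{iv_M}b=0$ for every integer $i$. Changing signs, we may assume that the $v$'s lie in an open half-space. Expanding the product, we find for each $i$ a nonempty partial sum $v\ne0$ of the $v$'s with $|b(l+iv)|\ge2^{-M}\delta^j$.

The same $v$ serves at least $2^{-M}\lfloor\rho^{-j}\rfloor$ of the values $1\le i\le\rho^{-j}$, and for these values $|A^{-j}(l+iv)|\le C$. Now (6.1) gives $R(p)\ge\delta\rho^{-1/p}$. □

Fix any $p<q$ satisfying (6.2), write $R_j:=R_j(p)$, and choose $\sigma\in(a^{1/q},R(p))$. Since $\sigma^{-j}R_j\to\infty$, this sequence exceeds all its earlier values on an infinite set $\mathcal J$ of indices. Thus
$$R_{j-i}\le\sigma^{-i}R_j,\qquad 0\le i\le j,\quad j\in\mathcal J.\tag{6.3}$$

**C. A functional on null series.** Let $\mathbf c\in\mathcal K_t$, $t<q$. Since $\beta<a^{1/q}$, the series defining $c^{(j)}$ in (5.3) converges uniformly. Its sum tends to zero at infinity, and $\|c^{(0)}\|_\infty\le C|\mathbf c|_t$.

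Moreover, $T_jc^{(j)}=-\sum_{i>j}T_ic_i$ and $\|T_ic_i\|_t\le Ca^{-i(1/t-1/q)}|\mathbf c|_t$. Hence
$$\|Tc^{(j)}\|_t=a^{j/t}\|T_jc^{(j)}\|_t\le Ca^{j/q}|\mathbf c|_t.\tag{6.4}$$

Let $\Pi$ be a projection of $\mathbb C^\Omega$ onto $K_\Omega$. For $\mathbf c\in\mathcal K_p$, put
$$y_{jk}:=\Pi c^{(j)}[k],\qquad \Phi(\mathbf c):=\limsup_{j\in\mathcal J}R_j^{-1}\Big(\sum_{k\in\mathcal D_j}|y_{jk}|^p\Big)^{1/p}.$$

**Lemma 6.3.** *The zero set of $\Phi$ is closed in $\mathcal K_p$ and contains all finite null series. If $\varphi$ is primitive, it also contains $\mathcal K_t$ for $Lt\le\min(1,p)$, with $L$ from Lemma 4.3.*

*Proof.* By (2.1), for $k\in\mathcal D_{j-1}$ and $d\in\mathcal D$,
$$y_{j,Ak+d}=S_{1,d}\,y_{j-1,k}+\eta_{j,Ak+d},$$
where
$$\eta_{j,Ak+d}:=\Pi S_{1,d}(1-\Pi)c^{(j-1)}[k]+\Pi c_j[Ak+d]\in K_\Omega .$$
Put also $\eta_{00}:=y_{00}$. The coordinates of $(1-\Pi)c[0]$ are finitely supported functionals vanishing on $K$. So (4.2) and (6.4) give $\|\eta_j\|_{\ell_p(\mathcal D_j)}\le Ca^{j/q}|\mathbf c|_p$ for all $j\ge0$.

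Let $\nu:=\min(1,p)$. Solving the recurrence and using (6.3), we obtain for $j\in\mathcal J$
$$\|y_j\|_{\ell_p(\mathcal D_j)}^\nu\le\sum_{i=0}^j\big(R_{j-i}\|\eta_i\|_{\ell_p(\mathcal D_i)}\big)^\nu\le CR_j^\nu|\mathbf c|_p^\nu\sum_{i\ge0}(a^{1/q}/\sigma)^{i\nu}.$$
Thus $\Phi\le C|\cdot|_p$. Since $\Phi^\nu$ is subadditive, the zero set is closed.

By (6.2), $\Phi(\mathbf c)=0$ whenever $\|c^{(j)}\|_p=O(a^{j/q})$. For a finite null series and large $j$, the sequence $c^{(j)}$ is a finitely supported element of $K$, hence zero.

For primitive $\varphi$ and $\mathbf c\in\mathcal K_t$, Lemma 4.3 and (6.4) give $\|S^rc^{(j)}\|_p=O(a^{j/q})$. The difference $c^{(j+r)}-S^rc^{(j)}=\sum_{i=1}^{r}S^{r-i}c_{j+i}$ satisfies the same bound. So $\Phi(\mathbf c)=0$ in this case too. □

**D. A nontrivial null series.**

**Lemma 6.4.** *There is $\mathbf c\in\mathcal K_p$ with $\Phi(\mathbf c)>0$.*

*Proof.* Up to a constant, the supremum defining $R_j$ may be taken over a fixed basis of $K_\Omega$. Hence there is $\kappa\in K$ with
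$$\limsup_{j\in\mathcal J}R_j^{-p}\sum_{d\in\mathcal D_j}|(S^j\kappa)[d]|^p>0.\tag{6.5}$$

Let $\chi_\tau$ be the indicator of the ball of radius $\tau$. Put
$$b_j(k):=\chi_\tau(A^{-j}k)(S^j\kappa)(k)\ \ (j\ge0),\qquad b_j:=0\ \ (j<0),\qquad c_j:=b_j-Sb_{j-1}.$$
Then $c^{(j)}=b_j$. For $\tau$ larger than some $\tau_0$, we have $b_j[d]=(S^j\kappa)[d]$ for all $j\ge0$ and $d\in\mathcal D_j$. By (6.5), it suffices to find such a $\tau$ with $\mathbf c\in\mathcal K_p$.

For $j\ge0$, using $TS^j\kappa=0$ in the second line, we have
$$c_{j+1}(l)=\sum_km(l-Ak)(S^j\kappa)(k)\,\big[\chi_\tau(A^{-j-1}l)-\chi_\tau(A^{-j}k)\big],$$
$$Tb_j(x)=\sum_k\varphi(x-k)(S^j\kappa)(k)\,\big[\chi_\tau(A^{-j}k)-\chi_\tau(A^{-j}x)\big].$$
Only indices with $\big||A^{-j}k|-\tau\big|\le C\rho^j$ contribute. Let $X_j(\tau)$ be the sum of $|(S^j\kappa)(k)|^p$ over these indices. Then
$$\|c_{j+1}\|_p^p+\|Tb_j\|_p^p\le CX_j(\tau),\qquad \int_{\tau_0}^{\tau_0+1}X_j(\tau)\,d\tau\le C\rho^jR_j^p,$$
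the second bound by (6.1).

By (6.2), $\rho R(p)^pa^{-p/q}<\rho^{1-p/q}<1$. Hence $\sum_ja^{-jp/q}X_j(\tau)<\infty$ for almost every $\tau\in(\tau_0,\tau_0+1)$. For such $\tau$ we have $|\mathbf c|_p<\infty$, and the partial sums of $\mathcal T\mathbf c$ satisfy $\|T_jb_j\|_p^p\le Ca^{-j}X_j(\tau)\to0$. Thus $\mathcal T\mathbf c=0$. □

**E. End of the proof.** By Lemmas 6.3 and 6.4, the finite null series are not dense in $\mathcal K_p$. Lemma 6.1(a) now gives assertion (a).

Let $\varphi$ be primitive, and suppose that (1.1) holds for every exponent less than $q$. Take $t$ as in Lemma 6.3 and cover $[t,p]$ by finitely many neighborhoods from Lemma 6.1(b). Since $|\cdot|_u$ is nonincreasing in $u$, density passes along this chain, and $\mathcal K_t$ is dense in $\mathcal K_p$. This again contradicts Lemmas 6.3 and 6.4, which proves (b). □

## §7. PROOFS OF THE REMAINING RESULTS

**A. Theorem 3.4.** By Definition 2.1, one of the factors has a cycle. Let it be $\varphi'$, defined on $\mathbb R^{n'}$, with the point $\xi$. Assume that (1.1) holds for some $p<\min(1,q)$, and put
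$$\Lambda:=|\det A''|^{1/p}|\det A|^{-1/q}.$$
We show that $\Lambda$ cannot be large.

Fix a nonzero compactly supported Lipschitz function $w$ on $\mathbb R^{n'}$. For a large integer $L$, put $N:=L^{n'}$ and $c(k):=w(k/L)e^{2\pi ik\cdot\xi}$. Since $\sum e^{2\pi ik\cdot\xi}\varphi'(x-k)=0$, we have $\|T'c\|_q\le CN^{1/q}/L$.

*Restriction to a slice.* Let $U''$ be a ball containing $\operatorname{supp}\varphi''$, and let $f_1,\dots,f_D$ be a basis of the space of restrictions $T''b|_{U''}$. By (5.2), which holds for any $\varphi$, the function $h:=\varphi''_{j_0,0}$ is not in this space if $j_0$ is large.

For $\mathbf y\in(U'')^{D+1}$, let $\Delta_{\mathbf y}(f)$ be the determinant of the values of $f_1,\dots,f_D,f$ at the points of $\mathbf y$. By linear independence, $|\Delta_{\mathbf y}(h)|$ is bounded away from zero on a set $E$ of positive measure. Also $\Delta_{\mathbf y}(\varphi''_{jl})=0$ a.e. for $j\le0$, and
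$$\int|\Delta_{\mathbf y}(\varphi''_{jl})|^p\,d\mathbf y\le C|\det A''|^{-j}.$$

The function $T'c(x)h(y)$ belongs to $\mathcal L_\varphi(CN)$. By (1.1), it equals $\mathcal T\mathbf b$ with $|\mathbf b|_p\le CN^{1/p}/L$. Apply $\Delta_{\mathbf y}/\Delta_{\mathbf y}(h)$, $\mathbf y\in E$, to this expansion in the second variable. For a.e. $\mathbf y$ we get an expansion of $T'c$ with coefficients $d_j$, $j\geq1$, and
$$\int_E\sum_j\Lambda^{jp}\|d_j\|_p^p\,d\mathbf y\le C|\mathbf b|_p^p.$$
Choosing a suitable $\mathbf y$, we obtain
$$T'c=\sum_{j\ge1}T'_jd_j,\qquad \|d_j\|_p\le C\Lambda^{-j}N^{1/p}/L.\tag{7.1}$$
From now on only the first factor is involved, and we drop the primes.

*Passage along the cycle.* Choose $\xi_0=\xi,\xi_1,\dots$ from a finite set of representatives of the periodic orbit, so that $A_*\xi_j\equiv\xi_{j-1}$ modulo $\mathbb Z^{n'}$. There are $\delta>0$ and a ball $O$, containing no nonzero lattice point, such that $|\hat m(\xi_j+A_*^{-j}\zeta)|\ge\delta$ for all $j$ and all $\zeta\in O$. Put
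$$P_j(\zeta):=\prod_{i=1}^j\hat m(\xi_i+A_*^{-i}\zeta).$$

Take the Fourier transform of (7.1) at $\omega=A_*^J\xi_J+\zeta$, and divide by $\hat\varphi(\omega)=a^{-J}P_J(\zeta)\hat\varphi(\xi_J+A_*^{-J}\zeta)$. This gives
$$\Big|\hat c(\xi+\zeta)-\sum_{j=1}^J\frac{\hat d_j(\xi_j+A_*^{-j}\zeta)}{P_j(\zeta)}\Big|\le\frac{C(L)\,(\Lambda\delta)^{-J}}{|\hat\varphi(\xi_J+A_*^{-J}\zeta)|}.$$
By (4.1), the last denominator is at most $t$ only on a subset of $O$ of measure at most $Ca^Jt^\gamma$. Suppose $p$ is so small that $\Lambda>1$ and $(\Lambda\delta)^\gamma>a$. Then the right side tends to zero in measure, so the series on the left sums to $\hat c(\xi+\zeta)$ on $O$.

Multiply this identity by a function $\hat\psi\in C_0^\infty(O)$ with $\hat\psi(0)=1$, and invert the Fourier transform:
$$F(x):=\sum_kw(k/L)\psi(x-k)=\sum_{j\ge1}\sum_kd_j(k)e^{-2\pi ik\cdot\xi_j}\psi_j(x-A^{-j}k),\qquad \hat\psi_j:=\hat\psi/P_j.$$
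Since $\sum\|A_*^{-i}\|<\infty$, every derivative of $1/P_j$ is $O(\delta^{-j})$ on $O$. Hence $\|\psi_j\|_p\le C\delta^{-j}$, and (7.1) gives $\|F\|_p\le CN^{1/p}/L$.

On the other hand, $\sum_k\psi(x-k)=1$, so $F(x)=w(x/L)+O(1/L)$ uniformly. Hence $\|F\|_p\ge N^{1/p}/C$ for large $L$, a contradiction. □

**B. Corollary 3.5.** The implications (a)⇒(b)⇒(c)⇒(d) and (a)⇒(e) were proved in §5. If (3.2) holds, the two quasinorms are equivalent by the open mapping theorem. Since $\|g\|_{\mathcal N_q^{sp}(\varphi)}\le CN^{s/n}\|g\|_q$ on $\mathcal L_\varphi(N)$, this gives (1.1) with the same exponents. Hence (e)⇒(d).

Theorem 3.3(a) with a small $q$ gives (c)⇒(a). Theorems 3.3(b) and 3.4 give (d)⇒(a) in the cases stated. □

**C. Corollary 3.6.** We have
$$\hat\varphi(\xi)=\prod_{v\in\Xi}\frac{1-e^{-2\pi iv\cdot\xi}}{2\pi iv\cdot\xi},\qquad \hat m(\xi)=2^n\prod_{v\in\Xi}\frac{1+e^{-2\pi iv\cdot\xi}}2 .$$
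Here $\beta=1$, since $\varphi$ and $m$ are nonnegative.

For $\xi\in\mathbb C^n$, let $\Xi_\xi$ be the set of columns with $v\cdot\xi\in\mathbb Z$, and put $\Gamma_\xi:=\mathbb Z^n\cap\operatorname{span}\Xi_\xi$. Then $\hat\varphi(\xi+k)\ne0$ exactly when $\xi+k$ annihilates $\Xi_\xi$. The lattice $\Gamma_\xi$ is a direct summand of $\mathbb Z^n$. Hence $e^{2\pi i\xi}\in Z$ if and only if $\xi$ is not integer-valued on $\Gamma_\xi$. By the assumption on the columns, this requires $\operatorname{rank}\Gamma_\xi\ge2$. So $\varphi$ is primitive.

The periodic points are the rational $\xi$ with odd denominator, and $\hat m$ does not vanish at them. Suppose all nonzero minors are $\pm2^i$. Extend a maximal independent subset of $\Xi_\xi$ to a basis taken from $\Xi$. This shows that $\Xi_\xi$ generates a subgroup of $\Gamma_\xi$ whose index is a power of $2$. Thus every periodic $\xi$ is integer-valued on $\Gamma_\xi$, and there are no cycles.

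Suppose instead that an odd prime $\ell$ divides a nonzero minor. Then some $\xi\in\ell^{-1}\mathbb Z^n\setminus\mathbb Z^n$ is integer-valued on the corresponding columns. For this point $\Gamma_\xi=\mathbb Z^n$, so it gives a cycle.

It remains to apply Theorem 3.1, Corollary 3.2 and Theorem 3.3(b), recalling that (3.2) implies (1.1). □

## §8. CONCLUDING REMARKS

**A. An explicit exponent.** The proof of Theorem 3.3(b) does not in general locate the exponent at which (1.1) fails. It does so for the indicator $\varphi$ of the parallelogram spanned by $v=(2,1)$ and $w=(1,2)$, with $A=2I$. After a linear change of variables, this library consists of the indicators of the squares $2^{-j}([0,1)^2+k+(i/3,i/3))$, $i=0,1,2$. We claim that (1.1) fails for $q=2$, $p=1$.

The three grids of one level have no common edges. Hence $\nabla_vK=\nabla_wK=\{0\}$, and $K$ is described by three constants with zero sum, which $S$ permutes. So $R(p)=4^{1/p}$, and (6.2) holds with $\rho=1/2$ for $4/3<p<2$.

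The array of Lemma 6.4 has $O(2^j)$ bounded entries at level $j\ge0$, so it lies in $\mathcal K_{t'}$ for all $1<t'<2$. For $2/3<t<1$, inequalities (4.2) and (4.4) give $\|c\|_{2t}\le C\|Tc\|_t$ when $c$ tends to zero at infinity. By (6.4), the functional $\Phi$ with $p=2t$ therefore vanishes on $\mathcal K_t$. Thus $\mathcal K_t$ is not dense in $\mathcal K_{t'}$ for $2/3<t<1<t'<4/3$. The claim follows from Lemma 6.1(b).

**B. The role of primitivity.** This assumption cannot be dropped from Theorem 3.3(b). The function $\varphi=\mathbf 1_{[0,3)}$, with $A=2$, has a cycle at $\xi=1/3$. Nevertheless,
$$\mathbf 1_{[0,1)}(x)=\sum_{i\ge1}\varphi(4^ix-1)\quad\text{a.e.},$$
and for $q<\infty$ the normalized coefficients here decay geometrically. Hence $B_p^s(\mathbf 1_{[0,1)})$ embeds in $B_p^s(\varphi)$. Also $\mathcal L_\varphi(N)\subset\mathcal L_{\mathbf 1_{[0,1)}}(3N)$. So Theorem 3.1, applied to $\mathbf 1_{[0,1)}$, gives (1.1) for $\varphi$ for all $0<p<q<\infty$. By Theorem 3.4, this property is lost on passing to $\varphi(x)\varphi(y)$.

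For a general function with a cycle that is neither primitive nor a tensor product, we have settled only the finite form of (1.1).
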